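# A Short Regret Proof for the Exploration Bonus in Discrete and Continuous Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Fruit, Pirotta and Lazaric proved a regret bound for SCAL⁺, an exploration-bonus algorithm for weakly communicating MDPs whose optimal bias $h^*$ has span at most a known constant $c$. We give a short, self-contained proof of their theorem, leaving the algorithm unchanged. The proof follows one potential along the trajectory, $h^*+e^{v-h^*}$, where $v$ is the vector computed by the planner. Its only probabilistic tools are Ville's inequality and Hoeffding's lemma. It also gives a stronger bound: the number $\Gamma$ of possible next states disappears from the leading term, which becomes $\widetilde O(\max\{r_{\max},c\}\sqrt{SAT})$. The same argument proves and sharpens their theorem on SCCAL⁺, the version for continuous states.

## 1 Introduction

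An agent that does not know its environment has to pay for information with reward. A simple way to manage this cost is to plan in the estimated model after adding an *exploration bonus* to the rewards of rarely tried actions. Qian et al. [1] brought this method to average reward problems with SCAL⁺, a variant of SCAL [2]. Their main theorem states that, with probability at least $1-\delta$ and for all $T$, its regret is

$$O\bigg(\max\{r_{\max},c\}\Big(\sqrt{\textstyle\sum_{s,a}\Gamma(s,a)\,T\ln(T/\delta)}+S^2A\ln^2(T/\delta)\Big)\bigg),\tag{1}$$

where $\Gamma(s,a)$ counts the possible successors of the pair $(s,a)$.

Their proof has several layers. Optimism rests on the convergence theory of span-constrained planning in [2]. The estimation error is bounded through an optional skipping theorem and Freedman's inequality for each successor state. Three further martingales and several sums taken from [2, 3] complete the argument.

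In this paper we replace these layers by three short lemmas and one summation.

1. Counting the possible empirical distributions shows that $\widehat p\,w\le\ln(p\,e^w)+\widetilde O(\Gamma/n)$ after $n$ samples, for all $w$ with values in $[0,2]$ at once.
2. Optimism follows by looking at a state where $v$ touches $h^*$. We never need to know what the planner converges to.
3. The inequality $\ln x\le x-1$ turns these facts into an approximate Bellman inequality for $h^*+e^{v-h^*}$ in the *true* MDP. This inequality telescopes.

No variance is estimated at any point. Since $\Gamma$ enters only at order $1/n$, it is absent from the $\sqrt T$ term. Whether it could be removed there was left open in [1]. Other algorithms have since removed it and reached the minimax rate [5, 6, 7], but to our knowledge this had not been shown for SCAL⁺. App. A compares the proofs and credits the ideas we borrow.

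The argument carries over to Hölder continuous MDPs on $[0,1]$ with one extra error term. It proves the second theorem of [1], and in the Lipschitz case it improves the rate of SCCAL⁺ from $\widetilde O(T^{3/4})$ to $\widetilde O(T^{2/3})$.

## 2 Preliminaries

Let $M=(\mathcal S,\mathcal A,p,r)$ be a weakly communicating MDP with $S$ states and $A$ actions. Playing $a$ in $s$ yields a reward in $[0,r_{\max}]$ with mean $r(s,a)$ and a next state with law $p_{sa}$. Let $\Gamma(s,a)$ be the size of the support of $p_{sa}$, and let $\Gamma=\max_{s,a}\Gamma(s,a)$. We write $qf$ for the mean of a function $f$ under a distribution $q$, and $sp(f)=\sup f-\inf f$.

The optimal gain $g^*\in[0,r_{\max}]$ and the optimal bias $h^*$ satisfy the optimality equation [8, Chaps. 8–9]

$$g^*+h^*(s)=\max_a\{r(s,a)+p_{sa}h^*\}.\tag{2}$$

**Learning Problem.** The learner knows $\mathcal S$, $\mathcal A$ and $r_{\max}$, but neither $r$ nor $p$. At time $t$ it executes $a_t$ in state $s_t$ and receives $r_t$. Its regret is $\Delta(T)=\sum_{t=1}^T(g^*-r_t)$.

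**Assumption 1.** *The learner is given $c>0$ with $sp(h^*)\le c$.*

In all proofs we choose the unit of reward so that

$$c+r_{\max}=1.$$

This loses nothing, because rescaling the rewards, $r_{\max}$ and $c$ together only rescales the values computed by the algorithm. For $\delta\in(0,1)$ we put $\ell(n)=\ln(20SAn/\delta)$. Note that $2\le\ell(n)\le n\,\ell(1)$ for $n\ge1$.

**Tools.** We use two classical facts.

- *Ville's inequality* [16]. If $(X_i)$ is adapted to $(\mathcal F_i)$ and $\mathbb E[e^{X_i}\mid\mathcal F_{i-1}]\le1$ for all $i$, then $\mathbb P(\exists m:\ X_1+\dots+X_m\ge y)\le e^{-y}$.
- *Hoeffding's lemma* [17]. If $Z$ has mean zero and lies in an interval of length $1$, then $\mathbb E e^{\lambda Z}\le e^{\lambda^2/8}$ for all real $\lambda$.

## 3 SCAL⁺: analysis with an exponential potential

### 3.1 The Algorithm

We recall SCAL⁺ from [1] (Fig. 1). Episode $k$ starts at time $t_k$. Let $N_k(s,a)$ be the number of earlier executions of $(s,a)$, and let $n_k(s,a)=\max\{1,N_k(s,a)\}$. We write $N$ and $n$ when the arguments are clear.

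If $N\ge1$, let $\bar r_k(s,a)$ and $\bar p^k_{sa}$ be the empirical mean reward and the empirical law of the next state, and set

$$\widehat p^k_{sa}=\frac{N\,\bar p^k_{sa}+\mathbf 1_{\bar s}}{N+1},$$

where $\mathbf 1_{\bar s}$ is the point mass at a fixed reference state. If $N=0$, then $\bar r_k(s,a)=r_{\max}$ and $\widehat p^k_{sa}$ is uniform. The bonus is

$$b_k(s,a)=(c+r_{\max})\sqrt{\frac{\ell(n)}{n}}+\frac{c}{N+1}.\tag{3}$$

For a function $v$ on $\mathcal S$, define

$$Q_kv(s,a)=\bar r_k(s,a)+b_k(s,a)+\widehat p^k_{sa}v,\qquad \widehat L_kv(s)=\max_aQ_kv(s,a),$$

$$\widehat T_kv(s)=\min\Big\{\widehat L_kv(s),\ c+\min_x\widehat L_kv(x)\Big\}.$$

The planner SCOPT [2] is value iteration with the truncated operator $\widehat T_k$.

> **For** episodes $k=1,2,\dots$
>
> 1. Run SCOPT with accuracy $r_{\max}/t_k$ to obtain a vector $v_k$ and a randomized policy $\pi_k$.
> 2. In the current state $s$, draw $a\sim\pi_k(\cdot|s)$.
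> 3. If $(s,a)$ has already been executed $n_k(s,a)$ times in this episode, discard the draw and start the next episode from $s$. Otherwise execute $a$ and return to step 2.

*Figure 1: The algorithm SCAL⁺ of [1].*

We need only two properties of the planner. They come directly from its stopping test and its rule for choosing a policy, as App. B spells out.

**Proposition 1.** *SCOPT terminates, and its output satisfies, for all $s$,*

$$sp(\widehat T_kv_k-v_k)\le\frac{r_{\max}}{t_k},\qquad \sum_a\pi_k(a|s)\,Q_kv_k(s,a)\ge\widehat T_kv_k(s).\tag{4}$$

Adding a constant to $v_k$ does not affect (4), so we normalize $v_k$ by requiring that

$$w_k:=v_k-h^*\quad\text{has infimum }0.$$

Since $sp(\widehat T_kv_k)\le c$, (4) gives $sp(v_k)\le c+r_{\max}=1$. Hence $0\le w_k\le2$.

### 3.2 Optimistic Exploration Bonus

Call episode $k$ *good* if, for every pair $(s,a)$ and with $n=n_k(s,a)$,

$$\big|\bar r_k(s,a)+\widehat p^k_{sa}h^*-r(s,a)-p_{sa}h^*\big|\le b_k(s,a),\tag{5}$$

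$$\widehat p^k_{sa}w\le\ln(p_{sa}e^w)+\frac{4\Gamma\ell(n)}{n}\qquad\text{for all }w:\mathcal S\to[0,2].\tag{6}$$

Whether an episode is good is determined when it starts.

**Lemma 1.** *With probability at least $1-\delta/2$, every episode is good.*

*Proof.* If $N=0$, both inequalities hold because their left sides are at most $1$ and $2$, respectively. Now fix $(s,a)$ and $n\ge1$. The sums below run over the times of the first $n$ executions of $(s,a)$, and each event includes the requirement that these executions occur. We apply Ville's inequality with $X_t=0$ at all other times, conditioning on the history up to the executed pair $(s_t,a_t)$.

Let $\beta=\sqrt{\ell(n)/n}$ and $Z_t=r_t+h^*(s_{t+1})-r(s_t,a_t)-p_{s_ta_t}h^*$. By Hoeffding's lemma we may take $X_t=\pm4\beta Z_t-2\beta^2$. With $y=2n\beta^2$ this gives

$$\mathbb P\Big(\big|\textstyle\sum_tZ_t\big|\ge n\beta\Big)\le2e^{-2\ell(n)}.$$

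Next, the empirical law $\bar p$ of the $n$ successors has at most $(n+1)^\Gamma$ possible values. Put $y=\Gamma\ln(n+1)+2\ell(n)\le3\Gamma\ell(n)$. Call a possible value $q$ *bad* if $qw>\ln(p_{sa}e^w)+y/n$ for some $w:\mathcal S\to[0,2]$. For each bad $q$, fix one such $w$. This $w$ is not random, so

$$\mathbb P(\bar p=q)\le\mathbb P\Big(\textstyle\sum_t\big[w(s_{t+1})-\ln(p_{sa}e^w)\big]\ge y\Big)\le e^{-y}.$$

Thus $\bar p$ is bad with probability at most $e^{-2\ell(n)}$.

Replacing $\bar p$ by $\widehat p$ changes the mean of any $f$ by at most $sp(f)/(n+1)$. This is at most $c/(n+1)$ for $f=h^*$ and at most $\ell(n)/n$ for $f=w$. So, outside the events above, (5) and (6) hold at $(s,a)$ whenever $N_k(s,a)=n$. The total failure probability is at most $3SA\sum_{n\ge1}e^{-2\ell(n)}\le\delta/2$. $\square$

**Lemma 2.** *In a good episode, for all $s$,*

$$\sum_a\pi_k(a|s)\,Q_kv_k(s,a)\ge v_k(s)+g^*-\frac{r_{\max}}{t_k}.$$

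*Proof.* From $v_k\ge h^*$, (5) and (2), we get $\widehat L_kv_k\ge\widehat L_kh^*\ge h^*+g^*$. Truncation preserves this bound because $c+\inf h^*\ge h^*$. Hence $\widehat T_kv_k-v_k\ge g^*-w_k$. Since $\inf w_k=0$, the supremum of $\widehat T_kv_k-v_k$ is at least $g^*$. By the first part of (4), its infimum is at least $g^*-r_{\max}/t_k$. The second part of (4) concludes. $\square$

### 3.3 Regret Analysis of SCAL⁺

**Theorem 1.** *Let $M$ be weakly communicating with $sp(h^*)\le c$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, the regret of SCAL⁺ satisfies*

$$\Delta(T)=O\Big(\max\{r_{\max},c\}\Big(\sqrt{SAT\ln(2T/\delta)}+\Gamma SA\ln^2(2T/\delta)\Big)\Big),$$

*where the implied constant is universal.*

Since $SA\le\sum_{s,a}\Gamma(s,a)$ and $\Gamma\le S$, this implies (1). The factor $2$ in the logarithm only keeps the bound from vanishing when $T=1$ and $\delta\to1$, a convention that (1) also needs.

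The key step is the next lemma. Define

$$\Psi_k=h^*+e^{w_k},\qquad d(n)=2\sqrt{\frac{\ell(n)}{n}}+\frac{5\Gamma\ell(n)}{n}.$$

**Lemma 3.** *In a good episode, for all $s$,*

$$g^*+\Psi_k(s)\le\sum_a\pi_k(a|s)\Big[r(s,a)+p_{sa}\Psi_k+8\,d\big(n_k(s,a)\big)\Big].$$

*Proof.* Let $\phi=e^{w_k}$, so that $1\le\phi\le8$. Let $G(s,a)=g^*+h^*(s)-r(s,a)-p_{sa}h^*$, which is nonnegative by (2). Since $t_k\ge N+1\ge n$ and $2c+r_{\max}\le\ell(n)$,

$$2b_k(s,a)+\frac{4\Gamma\ell(n)}{n}+\frac{r_{\max}}{t_k}\le d(n).$$

Write $v_k=h^*+w_k$. Apply (5) to $h^*$ and (6) to $w_k$, and then use $\ln x\le x-1$:

$$\begin{aligned}Q_kv_k(s,a)-v_k(s)-g^*+\frac{r_{\max}}{t_k}&\le d(n)-G(s,a)+\ln\frac{p_{sa}\phi}{\phi(s)}\\&\le d(n)-G(s,a)+\frac{p_{sa}\phi-\phi(s)}{\phi(s)}.\end{aligned}$$

By Lemma 2, the left side has nonnegative mean under $\pi_k(\cdot|s)$. Take this mean and multiply by $\phi(s)$. Since $\phi(s)d\le8d$ and $\phi(s)G\ge G$,

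$$0\le\sum_a\pi_k(a|s)\Big[8\,d\big(n_k(s,a)\big)-G(s,a)+p_{sa}\phi-\phi(s)\Big].$$

Substituting the definition of $G$ gives the claim. $\square$

*Proof of Theorem 1.* We sum Lemma 3 along the trajectory.

**One supermartingale.** Whether a draw is discarded depends on the action drawn, so executed actions need not have law $\pi_k$. We therefore sum over *all draws*. To each discarded draw we attach an imaginary reward and successor, sampled from the MDP and hidden from the learner.

Suppose draw $i$ is made in episode $k$ and state $s$, with action $a$, reward $R$ and successor $s'$. If the episode is good, set

$$Y_i=\tfrac18\big(g^*-R+\Psi_k(s)-\Psi_k(s')\big),\qquad D_i=d\big(n_k(s,a)\big).$$

Otherwise set $Y_i=D_i=0$. Let $\mathcal F_i$ be the history up to draw $i$ and its outcome. Both $k$ and $s$ are determined by $\mathcal F_{i-1}$, so Lemma 3 says that $\mathbb E[Y_i-D_i\mid\mathcal F_{i-1}]\le0$. Moreover,

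$$r_{\max}+sp(\Psi_k)\le r_{\max}+c+e^2-1<8,\tag{7}$$

so $|Y_i|\le1$. We also have $0\le D_i\le B:=7\Gamma\ell(1)$.

Fix $T$, write $\ell=\ell(T)$, and let $\lambda=(8B+\sqrt{T/\ell})^{-1}$. From $e^z\le1+z+z^2$ for $z\le1$, and $8\lambda D_i\le1$,

$$e^{\lambda(Y_i-2D_i)}\le1+\lambda(Y_i-2D_i)+2\lambda^2+8\lambda^2D_i^2\le1+\lambda(Y_i-D_i)+2\lambda^2.$$

Thus Ville's inequality applies to $X_i=\lambda(Y_i-2D_i)-2\lambda^2$. With probability at least $1-e^{-2\ell}$, for all $m\le2T$,

$$\sum_{i\le m}(Y_i-2D_i)\le4\lambda T+\frac{2\ell}{\lambda}\le6\sqrt{T\ell}+16B\ell.\tag{8}$$

We have $\sum_Te^{-2\ell(T)}\le\delta/2$. By Lemma 1, with probability at least $1-\delta$, all episodes are good and (8) holds for every $T$. The rest of the proof is deterministic on this event.

**Telescoping.** Let time $T$ belong to episode $K$, and let $a_T$ be draw number $m$. The first draw of an episode is always executed, so $m=T+K-1\le2T$. Within an episode the $\Psi_k$ terms telescope, and at most one reward is imaginary. By (7),

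$$\Delta(T)/8\le K+\sum_{i\le m}Y_i.$$

Write $n_{(t)}=n_k(s_t,a_t)$ when time $t$ lies in episode $k$, and put $W=\sum_{t\le T}d(n_{(t)})$. An episode that ends by discarding $(s,a)$ has executed this pair $n=n_k(s,a)$ times. These executions contribute $n\,d(n)\ge\max\{1,d(n)\}$ to $W$. Therefore $K\le1+W$ and $\sum_{i\le m}D_i\le2W$. With (8),

$$\Delta(T)/8\le1+5W+6\sqrt{T\ell}+16B\ell.\tag{9}$$

**Counting visits.** If the $j$-th execution of a pair occurs at time $t$, then $j\le2n_{(t)}$ by the stopping rule. Summing over $j$ and over pairs, with Cauchy–Schwarz for the first sum,

$$\sum_{t\le T}\frac1{\sqrt{n_{(t)}}}\le2\sqrt{2SAT},\qquad\sum_{t\le T}\frac1{n_{(t)}}\le2SA(1+\ln T)\le2SA\ell.$$

So $W\le6\sqrt{SAT\ell}+10\Gamma SA\ell^2$, and (9) gives

$$\Delta(T)/8\le36\sqrt{SAT\ell}+163\,\Gamma SA\ell^2.$$

If $T\ge SA$, then $\ell\le5\ln(2T/\delta)$ and the theorem follows. If $T<SA$, it follows from $\Delta(T)\le T\le\sqrt{SAT}$. $\square$

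**Remark.** The appendix of [1] uses a capped bonus, which lies between $\min\{b_k,\,c+r_{\max}\}$ and $b_k$. The left side of (5) never exceeds $c+r_{\max}$, so (5) also holds for that bonus. The proofs here and in Sec. 4 therefore cover it too.

## 4 SCCAL⁺: the same proof for continuous state space

Now let $\mathcal S=[0,1]$. As in [1, 10], we assume that (2) has a measurable solution with $sp(h^*)\le c$, and that the model is smooth.

**Assumption 2** (Hölder continuity). *For some $\rho_L,\alpha>0$ and all $s,x,a$,*

$$|r(s,a)-r(x,a)|\le r_{\max}\rho_L|s-x|^\alpha,\qquad\|p_{sa}-p_{xa}\|_1\le\rho_L|s-x|^\alpha.$$

### 4.1 The algorithm

SCCAL⁺ cuts $[0,1]$ into $S$ equal intervals and runs Fig. 1 with the intervals as states. It adds $(c+r_{\max})\eta$ to the bonus (3), where $\eta=\rho_LS^{-\alpha}$.

We regard a vector indexed by the intervals as a *step function* on $[0,1]$. We also regard $\widehat p^k_{sa}$ as a measure on $[0,1]$: each observed successor keeps its exact position, and any remaining mass sits at a fixed point of its interval. This does not change the mean of a step function. So (4) holds on all of $[0,1]$, and $Q_kh^*$ is well defined.

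### 4.2 Regret Analysis of SCCAL⁺

**Theorem 2.** *Under these assumptions, with probability at least $1-\delta$, simultaneously for all $T\ge1$, the regret of SCCAL⁺ satisfies*

$$\Delta(T)=O\Big(\max\{r_{\max},c\}\Big(\sqrt{SAT\ln(2T/\delta)}+S^2A\ln^2(2T/\delta)+\rho_LS^{-\alpha}T\Big)\Big).$$

Theorem 2 of [1] has $S\sqrt{AT}$ in place of $\sqrt{SAT}$, so it follows for every choice of $S$. For $\alpha\le1$, fixed $A$ and $\rho_L$, and a given horizon $T$, the choice $S=\lceil T^{1/(2+\alpha)}\rceil$ now gives $\widetilde O(T^{2/(2+\alpha)})$. The rate in [1, 10] is $\widetilde O(T^{(2+\alpha)/(2+2\alpha)})$.

*Proof.* We may assume $\eta\le1$, since otherwise $\Delta(T)\le\eta T$. Set $\Gamma=S$. If $s$ and $x$ lie in the same interval, then $|p_{sa}f-p_{xa}f|\le\eta\,sp(f)/2$ for bounded measurable $f$. Hence, within each interval:

- (i) $r(s,a)+p_{sa}h^*$ varies by at most $\eta$. By (2), so does $h^*$, and therefore so does $w_k$.
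- (ii) For $w$ with values in $[0,2]$, $\ln(p_{sa}e^w)$ varies by at most $4\eta$, because $1\le e^w\le8$.

*Lemma 1.* We now call an episode good if, for all $s\in[0,1]$ and all $a$, (5) holds with the enlarged bonus, and (6) holds for step functions $w$ with $4\eta$ added on the right. Repeat the proof for the first $n$ executions of $a$ in an interval $I$.

The variables $Z_t$ are centered at the true state $s_t$, so their tail bound is unchanged. By (i), replacing each $s_t$ by any $s\in I$ costs at most $\eta$, which the enlarged bonus covers. This gives (5).

The empirical law of the successor's interval has at most $(n+1)^S$ values. Use $\sup_{x\in I}\ln(p_{xa}e^w)$ in place of $\ln(p_{sa}e^w)$, both in the definition of a bad value and in Ville's inequality, whose hypothesis then holds. By (ii), returning to a given $s\in I$ costs at most $4\eta$. This gives the new form of (6).

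*Lemma 2* holds with the same proof.

*Lemma 3.* Let $\underline w$ be the step function equal on each interval to the infimum of $w_k$ there. By (i), $\underline w\le w_k\le\underline w+\eta$. Therefore

$$\widehat p^k_{sa}w_k\le\widehat p^k_{sa}\underline w+\eta\le\ln(p_{sa}e^{w_k})+\frac{4\Gamma\ell(n)}{n}+5\eta.$$

The term $2b_k$ has grown by $2\eta$, so Lemma 3 holds with $d(n)+7\eta$ in place of $d(n)$.

The proof of Theorem 1 now applies, with $B$ increased by $7$ and $W$ increased by $7\eta T$. Inequality (9) gives the result. $\square$

## 5 Conclusion

Both regret theorems of [1] follow from one approximate Bellman inequality for $h^*+e^{v_k-h^*}$. The exponential absorbs the dependence between the planner's vector and the data at a cost of order $\Gamma/n$. This shortens the proof and removes $\sqrt\Gamma$ from the leading term. The bound remains linear in $c$, as does the bonus, so it does not reach the minimax dependence on the span.

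## A Extended Related Work

**Other proofs.** The closest work is [1], which builds on [2, 3]. The shortest related analysis we know is the tabular warm-up of Hong et al. [4]. It combines a discounted approximation, uniform concentration, an induction for optimism and a four-term regret decomposition. It concerns a different algorithm, with known rewards, a known horizon and a bonus larger by $\sqrt S$. Its bound is of order $sp(h^*)S\sqrt{AT}$, so it does not yield (1).

The minimax results also concern other algorithms. Zhang and Ji [5] and Boone and Zhang [6] estimate differences of the optimal bias along the trajectory. Zamir, Zurek and Chen [7] use discounting, span clipping and a Bernstein bonus, and obtain a lower-order term of the same form as ours. Their leading terms have a better dependence on the span than Theorem 1, and their proofs require an analysis of variances.

**Borrowed ideas.**

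- Testing the bonus only against $h^*$ is the idea of [1]. Span truncation and its monotonicity come from [2].
- Lemma 2 adapts the classical bounds on the gain given by one step of value iteration [8, Sec. 8.5].
- Splitting $v$ into $h^*$ and $v-h^*$, so that the number of successors enters only at order $1/n$, follows the finite-horizon analysis of Azar et al. [9].
- Inequality (6) is the Donsker–Varadhan dual form of a Kullback–Leibler confidence set. Such sets were used for MDPs in [11], and their duals in [12]. Our proof of (6) is the method of types [13, Chap. 11].
- Exponentiating a value function to linearize $\ln(p\,e^w)$ is standard in risk-sensitive and linearly solvable control [14, 15].
- The exponential moment bound behind (8) is a standard Chernoff calculation. The telescoping over episodes and the visit counts follow [3].

To our knowledge, the new ingredient is the potential $\Psi_k$ together with Lemma 3.

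## B Planning under span constraint

*Proof of Proposition 1.* In [1], SCOPT is run after giving each action a copy with the same transitions and zero reward. Since $\bar r_k+b_k\ge0$, the copies change neither $\widehat L_k$ nor $\widehat T_k$.

**Stopping test.** By definition [2, Sec. 5.1], SCOPT computes $u_{j+1}=\widehat T_ku_j$ up to additive constants. For a parameter $\gamma\in(0,1)$, it returns $v_k=u_j$ at the first $j$ such that

$$sp(u_{j+1}-u_j)+\frac{2\gamma^j}{1-\gamma}\,sp(u_1-u_0)\le\frac{r_{\max}}{t_k}.$$

This gives the first part of (4).

**Policy.** In state $s$, SCOPT chooses a mixture of actions and copies whose mean one-step value equals $\widehat T_kv_k(s)$, if one exists. The largest one-step value is $\widehat L_kv_k(s)\ge\widehat T_kv_k(s)$. So if no such mixture exists, every choice has value above $\widehat T_kv_k(s)$. The executed policy $\pi_k$ replaces each copy by its original, which can only raise the value. This gives the second part of (4).

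**Termination.** Let $\theta=\min_{s,a}\widehat p^k_{sa}(\bar s)>0$. For any vectors $u,u'$, put $f=u-u'$. Every difference $Q_ku(s,a)-Q_ku'(s,a)=\widehat p^k_{sa}f$ lies in the interval $\theta f(\bar s)+(1-\theta)[\min f,\max f]$. Taking maxima and minima keeps differences in this interval, so

$$sp(\widehat T_ku-\widehat T_ku')\le(1-\theta)\,sp(u-u').$$

Both terms of the stopping test therefore tend to zero. $\square$
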